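\documentclass[11pt,journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\overline{X}}
\newcommand{\gM}{\mathfrak{M}}
\newcommand{\gm}{\mathfrak{m}}
\newcommand{\gn}{\mathfrak{n}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\begin{document}
\title{Limits of Multiplicative and Closed-Form UCB Indexes for Exponential Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Multiplicative Upper Confidence Bound (MUCB) policy of Jouini and Moy has an explicit index and a logarithmic regret on bandits with exponential rewards, but it misses the Lai--Robbins constant. We determine how far it can be improved. A series test decides which monotone multiplicative indexes are order optimal and which are asymptotically optimal. In particular, $MUCB(\alpha)$ is order optimal exactly when $\alpha\geq2$. We then prove that no scaling factor written with arithmetic operations, exponentials, logarithms and comparisons attains the Lai--Robbins bound. With three arms or more, this impossibility holds for every such formula in the sample mean, the number of pulls and the time, and also for Bernoulli and Poisson rewards. For exponential rewards it is sharp: $O(\ln\ln(1/\varepsilon))$ operations suffice to come within a factor $1+\varepsilon$ of the bound.
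\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem, a gambler repeatedly picks one of several reward sources and learns only about the source that was picked. Lai and Robbins \cite{LR} showed that the cost of this learning grows logarithmically with time, and they found the best constant. Agrawal \cite{Agrawal} reached that constant with \emph{indexes} that depend only on an arm's sample mean, its number of pulls and the time.

Since then, two kinds of indexes have coexisted. Those of the first kind are explicit, as in Auer et al. \cite{Auer}, and outside the Gaussian case they are only known to achieve the right order. Those of the second kind achieve the right constant but are defined implicitly. The main example is KL-UCB \cite{GC,CGMMS}, whose index is the root of an equation. Liu et al. \cite{UCBoost} narrowed the gap by approximating KL-UCB with explicit indexes. The IMED policy of Honda and Takemura \cite{IMED} avoids the equation, but its index uses the sample means of the other arms. We know of no earlier result that says whether an explicit index of Agrawal's type can be optimal for exponential, Bernoulli or Poisson rewards.

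Jouini and Moy \cite{JM} addressed exponential rewards, which model Rayleigh fading, with the aim of avoiding the complexity of optimal policies. They multiply the sample mean by a scaling factor. For one explicit factor, with a parameter $\alpha>4$, they proved a logarithmic regret bound, and they left open the comparison with optimal policies.

Our contribution is to find the limits of this approach. We first characterize the order optimal and the asymptotically optimal members of the multiplicative family, under monotonicity and normalization assumptions. This gives the critical value of $\alpha$ and the exact regret constant of MUCB. Critical values for additive indexes on bounded rewards were studied in \cite{AMS,SAE}. Our main lower bound needs no monotonicity: \emph{no closed-form index attains the Lai--Robbins bound}. That the KL-UCB index has no closed form follows from classical results. The difficulty is that an optimal index need not equal the KL-UCB index. It may be distorted in a time-dependent way, and it needs to be accurate only in the limit. We show that the KL-UCB index can be recovered from the limiting slopes of the level curves of any optimal index, and that such a limit of closed forms is again a closed form.

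Section~\ref{sec:mab} fixes the framework and Section~\ref{sec:idx} defines the classes of indexes. Section~\ref{sec:ana} states the theorems and derives them from lemmas, which are proved in the Appendix. Section~\ref{sec:conc} concludes.

\section{Multi-Armed Bandits}\label{sec:mab}

Fix $K\geq2$. Arm $k$ delivers i.i.d.\ rewards with mean $\mu_k$, independently of the other arms, and $\X_{k,n}$ is the average of its first $n$ rewards. Rewards are exponential unless we say otherwise. Bernoulli means range over $(0,1)$, and exponential and Poisson means over $(0,\infty)$. A \emph{problem} is a vector of means with a unique largest entry $\mu^*=\mu_{k^*}$. We put $\Delta_k=\mu^*-\mu_k$ and $\rho_k=\mu_k/\mu^*$.

Let $T_{k,t}$ count the pulls of arm $k$ in rounds $0,\dots,t-1$, and let $N_t=t-T_{k^*,t}$. The expected regret is $\E[R_t]=\sum_k\Delta_k\E[T_{k,t}]$. We write $d(x,z)$ for the Kullback--Leibler divergence between the reward distributions with means $x$ and $z$. For exponential rewards,
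\[
d(x,z)=l(x/z),\qquad l(\rho)=\rho-1-\ln\rho .
\]

\begin{definition}[Optimality]
A policy is \emph{$\beta$-consistent} if $\E[R_t]=o(t^\beta)$ on every problem, and \emph{order optimal} if $\E[R_t]=O(\ln t)$ on every problem. It is \emph{asymptotically optimal} if on every problem
\[
\limsup_{t\to\infty}\frac{\E[R_t]}{\ln t}\leq C_{\rm LR}:=\sum_{k\neq k^*}\frac{\Delta_k}{d(\mu_k,\mu^*)} .
\]
\end{definition}

\section{Multiplicative and closed-form indexes}\label{sec:idx}

An \emph{index} is a function $\varphi(x,n,t)$ with values in $\R\cup\{+\infty\}$. It is the same for all arms and may depend on $K$. Its policy plays each arm once. At each round $t\geq K$ it then plays the arm with the largest value of $\varphi(\X_{k,T_{k,t}},T_{k,t},t)$. Ties go to the smallest label. Some rule of this sort is needed, since a constant index with free tie-breaking could represent any policy.

An index is \emph{multiplicative} if $\varphi(x,n,t)=xM(t,n)$ for a factor $M$ with values in $(0,\infty]$. The policy $MUCB(\alpha)$ of \cite{JM} uses
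\begin{equation}\label{eq:mucb}
M(t,n)=1\big/\max\big\{0,\,1-\sqrt{\alpha\ln(t)/n}\big\},\qquad 1/0=+\infty .
\end{equation}

\begin{definition}[Regular factor]
A factor $M(t,n)\in[1,\infty]$, defined for integers $t,n\geq1$, is \emph{regular} if it is nondecreasing in $t$, nonincreasing in $n$, and if for every $\rho\in(0,1)$
\[
u(t,\rho):=\min\{n\geq1: M(t,n)\leq1/\rho\}=o(t).
\]
\end{definition}

The last condition is a normalization: an arm that receives a fixed share of the pulls has an index close to its sample mean. Let $\xi_n$ be the average of the first $n$ terms of an i.i.d.\ exponential sequence with mean $1$. We attach to $M$ the series
\[
A(t,\rho)=\sum_{s=1}^{t}\sum_{n\geq1}\rho^n\,p(s,n),\qquad p(s,n)=\P\big(\xi_nM(s,n)<1\big).
\]
Here $p(s,n)$ is the probability that the index underestimates the mean, which \cite{JM} calls an anomaly of type~2.

\begin{definition}[Closed form]
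A \emph{formula} is a finite expression built from variables and real constants with $+,-,\times,\div,\exp$ and $\ln$. It is defined where all its denominators are nonzero and all its logarithms have positive arguments. A function on $\R^m$ has a \emph{closed form} if $\R^m$ splits into finitely many pieces, on each of which the function equals a formula or $+\infty$. Each piece must be a Boolean combination of sets of the type $\{g\text{ is defined and positive}\}$, with $g$ a formula.
\end{definition}

Closed forms include roots, real powers, maxima, minima, and any fixed number of Newton or bisection steps applied to a formula. They include $UCB_1$ and (\ref{eq:mucb}). They do not include integer parts, trigonometric functions or unbounded loops. A formula is analytic on its domain, which is open, and its partial derivatives are formulas.

\section{Analysis of index policies}\label{sec:ana}

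\subsection{Order optimality and asymptotic optimality}

\begin{theorem}[Series test]\label{thm:test}
Consider the policy of a regular factor.
\begin{enumerate}
\item[(a)] It is order optimal if and only if $u(t,\rho)=O(\ln t)$ and $A(t,\rho)=O(\ln t)$ for every $\rho\in(0,1)$.
\item[(b)] Suppose that $A(t,\rho)=o(\ln t)$ and $u(t,\rho)/\ln t\to\kappa(\rho)$ for every $\rho\in(0,1)$, where $\kappa$ is finite and continuous. Then $\E[R_t]/\ln t\to\sum_{k\neq k^*}\Delta_k\kappa(\rho_k)$.
\item[(c)] It is asymptotically optimal if and only if $u(t,\rho)/\ln t\to1/l(\rho)$ and $A(t,\rho)=o(\ln t)$ for every $\rho\in(0,1)$.
\end{enumerate}
\end{theorem}

The condition on $A$ in (c) is not redundant. The factor $M\geq1$ defined by $n\,l(1/M)=\ln t$ has the right $u$, but $p(t,1)\sim1/(et)$. Rare underestimates have a similar cost in \cite{HT}, and a related divergent integral for exponential rewards is noted in \cite{QJZ}.

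\begin{theorem}[Exact behavior of $MUCB(\alpha)$]\label{thm:mucb}
If $\alpha\geq2$, then on every problem
\[
\E[R_t]=\sum_{k\neq k^*}\frac{\alpha\mu^*}{1-\rho_k}\ln t+o(\ln t).
\]
If $0<\alpha<2$, then $MUCB(\alpha)$ is $\beta$-consistent if and only if $\beta\geq1-\alpha/2$. In particular it is not order optimal.
\end{theorem}

The coefficient $4\alpha>16$ in the bound of \cite{JM} can thus be lowered to $2$, and no further. At $\alpha=2$, arm $k$ still costs $2l(\rho_k)/(1-\rho_k)^2>1$ times its share of $C_{\rm LR}$. Our main result is that no other formula removes the loss entirely.

\begin{theorem}[No closed-form index is optimal]\label{thm:main}
\mbox{}
\begin{enumerate}
\item[(a)] Let $K\geq3$, and let the rewards be exponential, Bernoulli or Poisson. No index with a closed form is asymptotically optimal.
\item[(b)] Let $K\geq2$, and let the rewards be exponential. No multiplicative index whose factor has a closed form is asymptotically optimal.
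\end{enumerate}
\end{theorem}

The reward family matters. For unit-variance Gaussian rewards, $x+\sqrt{2(\ln t+3\ln\ln t)/n}$ is asymptotically optimal \cite{CGMMS}.

The last theorem shows that, for exponential rewards, Theorem~\ref{thm:main} cannot be strengthened to a uniform gap. It uses Newton's method, which \cite{CGMMS} suggests for computing KL-UCB. For $y>0$ let
\[
w_0(y)=y+\sqrt{2y},\qquad w_{j+1}(y)=w_j(y)-\frac{w_j(y)-1+e^{-w_j(y)}-y}{1-e^{-w_j(y)}} .
\]

\begin{theorem}[Nearly optimal closed forms]\label{thm:newton}
Let $f(t)=\ln t+\ln(2+\ln t)$ and $j\geq0$. The factor $M(t,n)=\exp w_j(f(t)/n)$ has a closed form and takes $O(j+1)$ operations to evaluate. On every problem its policy satisfies
\[
\limsup_{t\to\infty}\E[R_t]/\ln t\leq\big(1+2^{1-2^j}\big)\,C_{\rm LR}.
\]
\end{theorem}

\subsection{Learning anomalies and regret of multiplicative indexes}

A multiplicative policy is unchanged when all rewards are rescaled. In Lemmas~\ref{lem:series}--\ref{lem:low} we therefore take $\mu^*=1$ and $\xi_n=\X_{k^*,n}$, and we assume that $M$ is regular. For $\rho\in(0,1)$, let $\sigma(\rho)\leq\infty$ be the number of integers $s\geq1$ such that $\xi_nM(s,n)<\rho$ for some $n$. These integers form an initial segment, because $M$ is nondecreasing in $s$. Put
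\[
W(t,\rho)=\E[\min\{\sigma(\rho),t\}]=\sum_{s=1}^t\P\big(\exists n:\ \xi_nM(s,n)<\rho\big).
\]

\begin{lemma}[Duration of anomalies. Proof in \ref{app:series}]\label{lem:series}
For every $\rho\in(0,1)$,
\[
(1-\rho)A(t,\rho^2)\leq W(t,\rho)\leq A(t,\rho e^{1-\rho}).
\]
\end{lemma}

\begin{lemma}[Upper bound. Proof in \ref{app:up}]\label{lem:up}
If $\rho_k<x<y<1$, then $\E[T_{k,t}]\leq u(t,x/y)+W(t,y)+O(1)$.
\end{lemma}

\begin{lemma}[Lower bounds. Proof in \ref{app:low}]\label{lem:low}
Let $k\neq k^*$ and $0<\rho<\rho_k$.
\begin{enumerate}
\item[(i)] There are an integrable variable $L\geq0$ and an event $G$, of positive probability and independent of $\sigma(\rho)$, such that $\mathbf 1_G\min\{\sigma(\rho),t\}\leq N_t+L$ for all $t$.
\item[(ii)] If the policy is order optimal, then $\P\big(T_{k,2t}\geq u(t,\rho)\big)\to1$.
\end{enumerate}
\end{lemma}

The next lemma holds for arbitrary policies and for all three reward families.

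\begin{lemma}[States visited by an optimal policy. Proof in \ref{app:states}]\label{lem:states}
Fix an asymptotically optimal policy and a problem. Then $T_{i,t}/\ln t\to1/d(\mu_i,\mu^*)$ in $L^1$ for each $i\neq k^*$. Moreover, for every arm $k$ there are rounds $s_j\to\infty$ and runs of the policy, one for each $j$, with the following properties. In run $j$, arm $k$ is played at round $s_j$. As $j\to\infty$, the sample means just before that pull converge to the true means, and $T_{i,s_j}/\ln s_j\to1/d(\mu_i,\mu^*)$ for each $i\neq k^*$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:test}]
Both $\rho^2$ and $\rho e^{1-\rho}$ range over $(0,1)$ when $\rho$ does. By Lemma~\ref{lem:series} we may replace $A$ by $W$ throughout the statement.

(a) Lemma~\ref{lem:up} gives sufficiency. For necessity, fix $\rho$ and take a problem with $\rho<\rho_k<1$. Lemma~\ref{lem:low} gives $\P(G)W(t,\rho)\leq\E[N_t]+\E[L]$ and $u(t,\rho)\leq(1+o(1))\E[T_{k,2t}]$. Both bounds are $O(\ln t)$.

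(b) The policy is order optimal by (a). Lemma~\ref{lem:up}, with $x\downarrow\rho_k$ and $y\uparrow1$, gives $\limsup\E[T_{k,t}]/\ln t\leq\kappa(\rho_k)$. Lemma~\ref{lem:low}(ii), with $\rho\uparrow\rho_k$, gives the matching lower bound.

(c) Sufficiency follows from (b). Conversely, let the policy be asymptotically optimal, fix $\rho$, and take a problem with $\rho<\rho_k<1$. By (a), $W(t,\rho)=O(\ln t)$, so $\sigma(\rho)$ is almost surely finite. Hence $\mathbf 1_G\min\{\sigma(\rho),t\}/\ln t\to0$ almost surely. These variables are uniformly integrable, since they are dominated by $(N_t+L)/\ln t$, which converges in $L^1$ by Lemma~\ref{lem:states}. Taking expectations gives $W(t,\rho)=o(\ln t)$.

Now use $\E[T_{k,t}]/\ln t\to1/l(\rho_k)$, which holds on every problem. Lemma~\ref{lem:low}(ii) gives $\limsup u(t,\rho)/\ln t\leq1/l(\rho_k)$ whenever $\rho<\rho_k<1$. Lemma~\ref{lem:up}, with $x=\rho y$ and $y$ close to $1$, gives $\liminf u(t,\rho)/\ln t\geq1/l(\rho_k)$ whenever $\rho_k<\rho$. Let $\rho_k$ tend to $\rho$ from each side.
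\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:mucb}]
The factor (\ref{eq:mucb}) is regular, with $u(t,\rho)=\lceil\alpha\ln(t)/(1-\rho)^2\rceil$ for $t\geq2$. If $n\leq\alpha\ln t$, then $p(t,n)=0$. Otherwise Fact~\ref{fact:ld} and $l(1-h)\geq h^2/2$ give $p(t,n)\leq t^{-\alpha/2}$. Therefore
\[
\sum_n\rho^np(t,n)\leq\frac{t^{-\alpha/2-\alpha\ln(1/\rho)}}{1-\rho}.
\]
For $\alpha\geq2$ this gives $A(t,\rho)=O(1)$, and Theorem~\ref{thm:test}(b) applies. For $\alpha<2$ it gives $A(t,\rho)=o(t^{1-\alpha/2})$, so $\E[R_t]=o(t^{1-\alpha/2})$ by Lemmas~\ref{lem:series} and \ref{lem:up}.

Let $\beta<1-\alpha/2$. Take $h\in(0,1)$ and $n=\lceil\alpha\ln(t)/h^2\rceil$, so that $M(t,n)\leq1/(1-h)$. By Fact~\ref{fact:ld},
\[
W(t,\rho)\geq t\,\P\big(\xi_n<\rho(1-h)\big)=t^{\,1-\alpha\,l(\rho(1-h))/h^2+o(1)}.
\]
Since $l(1-h)/h^2\to1/2$ as $h\to0$, the limiting exponent exceeds $\beta$ if we choose $h$ small and then $\rho$ close to $1$. By Lemma~\ref{lem:low}(i), $\E[R_t]/t^\beta\to\infty$ on any problem with $\rho<\rho_k<1$.
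\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:newton}]
The function $g(w)=l(e^{-w})=w-1+e^{-w}$ is increasing and convex on $(0,\infty)$. The $w_j$ are the Newton iterates for the positive root $w_*$ of $g(w)=y$. Put $e_j=g(w_j)/y-1$.

With $s=\sqrt{2y}$ we have $1-s\leq e^{-s-s^2/2}\leq1-s+s^2/2$, which means that $0\leq e_0\leq1$. By convexity, $w_*\leq w_{j+1}\leq w_j$. Taylor's formula at $w_j$ then gives
\[
0\leq e_{j+1}\leq\frac{g(w_*)e^{-w_*}}{2(1-e^{-w_*})^2}\,e_j^2\leq\frac{e_j^2}{2},
\]
where the last step follows from $(1+w_*)e^{-w_*}\leq1$. Hence $e_j\leq\varepsilon:=2^{1-2^j}$.

The Newton map $(w,y)\mapsto w-(g(w)-y)/g'(w)$ has partial derivatives $(g(w)-y)g''(w)/g'(w)^2$ and $1/g'(w)$. Both are nonnegative where $w>0$ and $g(w)\geq y$. By induction $w_j$ is nondecreasing in $y$, so $M$ has the monotonicity required of a regular factor. We have also shown that
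\[
f(t)\leq n\,l\big(1/M(t,n)\big)\leq(1+\varepsilon)f(t).
\]
The right inequality gives $u(t,\rho)\leq\lceil(1+\varepsilon)f(t)/l(\rho)\rceil$. The left one and Fact~\ref{fact:ld} give $p(t,n)\leq e^{-f(t)}$, so $A(t,\rho)=O(\ln\ln t)$. Apply Lemmas~\ref{lem:series} and \ref{lem:up}, and let $x\downarrow\rho_k$ and $y\uparrow1$.
\end{IEEEproof}

\subsection{Level curves of closed-form indexes}

For a mean $x$ and a number $c>0$, let $z(x,c)$ be the unique mean $z>x$ such that $c\,d(x,z)=1$. It exists in all three families and is analytic in $c$. It is the KL-UCB index, at level $\ln t$, of an arm with sample mean $x$ and $c\ln t$ pulls.

A \emph{box} is a product of nonempty bounded open intervals. \emph{Definable} means first-order definable, with real parameters, in $(\R,+,\times,<,\exp)$. Formulas and the pieces of a closed form are definable. Theorem~\ref{thm:main} rests on three more lemmas, whose proofs use standard tools from o-minimality \cite{Wilkie,vdD}, transseries \cite{vdH} and solvability in finite terms \cite{BCDJ,Kh}.

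\begin{lemma}[Uniformity on a box. Proof in \ref{app:box}]\label{lem:box}
Let $U\subset\R^m$ be a box.
\begin{enumerate}
\item[(i)] If finitely many definable sets cover $U\times(t_0,\infty)$, then one of them contains $V\times(t_1,\infty)$ for some box $V\subset U$ and some $t_1$.
\item[(ii)] If $F$ is bounded, definable and continuously differentiable on $U\times(t_0,\infty)$, then on some box $V\subset U$ the functions $F(\cdot,t)$ converge uniformly to a continuous function as $t\to\infty$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Limits of formulas. Proof in \ref{app:limit}]\label{lem:limit}
Let $\F$ be a subfield of $\R$ that is closed under $\exp$ and under $\ln$ of positive elements. Let $g(t)$ be a formula with constants in $\F$, defined for all large $t$. If $g(t)$ has a finite limit as $t\to\infty$, then this limit lies in $\F$.
\end{lemma}

\begin{lemma}[Inverse of the divergence. Proof in \ref{app:inv}]\label{lem:inv}
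In each of the three families, every open interval of means contains an $x$ such that $c\mapsto z(x,c)$ does not coincide with a formula on any open interval. For exponential rewards this holds for every $x$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Suppose that the index is asymptotically optimal. Let $\F_{x,c}$ be the smallest field as in Lemma~\ref{lem:limit} that contains $x$, $c$ and the finitely many constants of the index.

\emph{Step 1: a comparison along curves.} Let $K\geq3$, and put $\Phi(P,t)=\varphi(x,c\ln t,t)$ for $P=(x,c)$. Take points $P=(x,c)$ and $P'=(x',c')$, possibly equal, with $z(P)=z(P')=z$. Consider the problem $\mu_1=z$, $\mu_2=x'$, $\mu_3=\dots=\mu_K=x$. After the initial rounds, arm $3$ is played only when its index is strictly larger than that of arm $2$. Lemma~\ref{lem:states} with $k=3$ thus yields sequences such that
\begin{equation}\label{eq:cmp}
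s_j\to\infty,\qquad P_j\to P,\qquad P_j'\to P',\qquad \Phi(P_j,s_j)>\Phi(P_j',s_j).
\end{equation}

\emph{Step 2: a limiting direction.} By Lemma~\ref{lem:box}(i), there is a box $V$ of pairs $(x,c)$, with $x$ a mean and $c>0$, such that $\Phi$ equals $+\infty$ or a single formula on $V\times(t_1,\infty)$. The value $+\infty$ is excluded by (\ref{eq:cmp}) with $P=P'\in V$.

Let $\nabla$ denote the gradient in $(x,c)$. After shrinking $V$ and increasing $t_1$, the same lemma shows that $\nabla\Phi$ vanishes everywhere or nowhere on $V\times(t_1,\infty)$. In the first case $\Phi(\cdot,t)$ is constant on $V$, which (\ref{eq:cmp}) again excludes. So $\nabla\Phi/|\nabla\Phi|$ is well defined. Applying Lemma~\ref{lem:box}(ii) to each of its components, we may assume that it converges uniformly on $V$ to a continuous field $\nu$ of unit vectors.

\emph{Step 3: the direction reveals $z$.} Fix $P=(x,c)\in V$ and $z=z(P)$. The smooth curve $\Gamma=\{(x',c'):x'<z,\ c'd(x',z)=1\}$ passes through $P$. We claim that $\nu(P)$ is normal to $\Gamma$.

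If it is not, then by continuity there is $P'\in\Gamma\cap V$ close to $P$ such that $\nu(Q)\cdot(P'-P)>0$ for all $Q$ in the segment $[P,P']$. Take the sequences of (\ref{eq:cmp}). By uniform convergence, for large $j$ we have $\nabla\Phi(Q,s_j)\cdot(P_j'-P_j)>0$ for all $Q\in[P_j,P_j']$. Integrating along this segment gives $\Phi(P_j',s_j)>\Phi(P_j,s_j)$, which contradicts (\ref{eq:cmp}). The claim follows.

Let $\theta(x)$ be the natural parameter, that is, $-1/x$, $\ln\frac{x}{1-x}$ or $\ln x$ for exponential, Bernoulli or Poisson rewards. Then $\partial_xd(x,z)=\theta(x)-\theta(z)$. So $\nu(P)$ is parallel to $\big(c(\theta(x)-\theta(z)),\,1/c\big)$. In particular $\partial_c\Phi(P,t)\neq0$ for large $t$, and
\[
\lim_{t\to\infty}\frac{\partial_x\Phi(P,t)}{\partial_c\Phi(P,t)}=c^2\big(\theta(x)-\theta(z(x,c))\big).
\]
For fixed $P$, the quotient is a formula in $t$ with constants in $\F_{x,c}$. Both $\theta$ and its inverse are formulas with rational constants. Lemma~\ref{lem:limit} therefore gives
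\begin{equation}\label{eq:field}
z(x,c)\in\F_{x,c}
\end{equation}
for all $(x,c)\in V$.

\emph{Step 4: from values to a formula.} Choose $x$ as in Lemma~\ref{lem:inv} and an open interval $J$ with $\{x\}\times J\subset V$. Each element of $\F_{x,c}$ is the value at $c$ of a one-variable formula whose constants are among $1$, $x$ and the constants of the index. There are only countably many such formulas. By (\ref{eq:field}), one of them agrees with $z(x,\cdot)$ on an uncountable subset of $J$. That subset contains one of its own accumulation points, and both functions are analytic near that point. They agree on an open interval, which contradicts Lemma~\ref{lem:inv}. This proves (a), and also (b) for $K\geq3$.

\emph{Step 5: two arms.} Let $K=2$ and let the index be multiplicative. By Lemma~\ref{lem:box}(i), there is a set $J\times(t_1,\infty)$ on which each of $M(t,c\ln t)$ and $M(t,t-c\ln t)$ equals $+\infty$ or a single formula. For $c\in J$, consider the problem $\mu_1=z(1,c)$, $\mu_2=1$. By Lemma~\ref{lem:states}, each of the two arms is played in some state with $T_{2,t}/\ln t\in J$ and $t>t_1$. If either factor were infinite, the same arm would win in all such states. So both are formulas, and so is
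\[
H(c,t)=M(t,c\ln t)/M(t,t-c\ln t).
\]
By Lemma~\ref{lem:box}(ii), after shrinking $J$, the function $H/(1+H)$ converges uniformly to a continuous limit. Thus there is $H_\infty(c)\in[0,\infty]$ such that $H(c_j,s_j)\to H_\infty(c)$ whenever $c_j\to c\in J$ and $s_j\to\infty$.

Arm $2$ is played exactly when $H$ exceeds the sample mean of arm $1$ divided by that of arm $2$. Lemma~\ref{lem:states} gives $H_\infty(c)\geq z(1,c)$ with $k=2$, and $H_\infty(c)\leq z(1,c)$ with $k=1$. By Lemma~\ref{lem:limit}, (\ref{eq:field}) holds on $\{1\}\times J$, and Step~4 applies.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

For exponential rewards, the best order optimal tuning of MUCB is $\alpha=2$. Other explicit factors come arbitrarily close to the Lai--Robbins bound, and none attains it. Two questions are left open: whether Theorem~\ref{thm:main}(a) holds for two arms, and how many operations are necessary to come within a factor $1+\varepsilon$ of the bound.

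\section{Appendix}

\subsection{Results quoted from the literature}

\begin{fact}[Cram\'er--Chernoff \cite{DZ}]\label{fact:ld}
For $0<b\leq1$ we have $\P(\xi_n<b)\leq e^{-nl(b)}$ and $n^{-1}\ln\P(\xi_n<b)\to-l(b)$. For $b\geq1$ we have $\P(\xi_n\geq b)\leq e^{-nl(b)}$.
\end{fact}

\begin{fact}[Lai and Robbins {\cite[Theorem 2]{LR}}]\label{fact:lr}
In each of the three families, if a policy is $\beta$-consistent for all $\beta>0$, then $\P\big(T_{k,t}\geq(1-\varepsilon)\ln(t)/d(\mu_k,\mu^*)\big)\to1$ for every $k\neq k^*$ and $\varepsilon>0$.
\end{fact}

\begin{fact}[O-minimality \cite{Wilkie,vdD}]\label{fact:omin}
A definable subset of $\R$ is a finite union of points and intervals. A definable subset of $\R^m$ with empty interior is nowhere dense. A definable real function on a half-line $(t_0,\infty)$ is eventually monotone. A definable real function on a box is continuous on some smaller box.
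\end{fact}

\begin{fact}[Solvability in finite terms]\label{fact:fin}
(i) No branch of the Lambert function is Liouvillian \cite{BCDJ}. In particular, no formula $v(w)$ satisfies $ve^v=w$ on an open interval. (ii) An algebraic function representable by quadratures has a solvable monodromy group \cite{Kh}. This applies in particular when one of its branches equals a formula on an open interval.
\end{fact}

\subsection{Proof of Lemma \ref{lem:series}}\label{app:series}

The density $f_n(v)$ of $\xi_n$ is proportional to $v^{n-1}e^{-nv}$. With $b=1/M(s,n)\in[0,1]$, a change of variable gives $\P(\xi_n<\rho b)=\rho^n\int_0^be^{n(1-\rho)v}f_n(v)\,dv$. Hence
\[
\rho^np(s,n)\leq\P\big(\xi_nM(s,n)<\rho\big)\leq(\rho e^{1-\rho})^np(s,n).
\]
A union bound over $n$ gives the upper estimate of the lemma. For the lower one, note that $\rho^np(s,n)\leq\P(\sigma(\rho)\geq s)$ for each $n$. Multiply by $\rho^n$, then sum over $n\geq1$ and $s\leq t$.

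\subsection{Proof of Lemma \ref{lem:up}}\label{app:up}

We use the usual decomposition at a level below $\mu^*$, as in \cite{CGMMS}. Suppose that arm $k$, with $n$ samples, is played at a round $s$ such that $K\leq s<t$ and $s>\sigma(y)$. The index of $k^*$ is then at least $y$, so $\X_{k,n}M(t,n)\geq y$. This forces $n<u(t,x/y)$ or $\X_{k,n}\geq x$. Each $n$ occurs at most once, so
\[
T_{k,t}\leq1+\min\{\sigma(y),t\}+u(t,x/y)+\#\{n:\X_{k,n}\geq x\}.
\]
The last term has a finite mean by Fact~\ref{fact:ld}.

\subsection{Proof of Lemma \ref{lem:low}}\label{app:low}

(i) Let $G=\{\X_{k,n}\geq\rho\text{ for all }n\}$. This is the event that a random walk with positive drift never becomes negative, so $\P(G)>0$. It depends only on arm $k$. Let $L$ be the last $n$ with $\xi_n<\rho$, or $0$ if there is none. It is integrable by Fact~\ref{fact:ld}.

Put $s=\min\{\sigma(\rho),t\}$ and assume that $s\geq1$. Some $n$ satisfies $\xi_nM(s,n)<\rho$, and $n\leq L$ because $M\geq1$. Up to round $s$, the index of $k^*$ is below $\rho$ whenever this arm has $n$ samples. On $G$, the index of arm $k$ is always at least $\rho$. So on $G$ we have $T_{k^*,s}\leq n$, and $N_t\geq N_s\geq s-L$.

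(ii) Choose $\delta>0$ with $(1+\delta)^3\rho\leq\rho_k$. By regularity, $M(2t,\lceil t/2\rceil)\leq1+\delta$ for large $t$. Markov's inequality gives $\P(N_{2t}<t/2)\to1$, and Fact~\ref{fact:lr} gives $T_{k,t}\to\infty$ in probability. With the strong law of large numbers, the following hold with probability tending to $1$. Arm $k^*$ is played at some round $s\in[t,2t)$. At that round it has at least $t/2$ samples and an index of at most $(1+\delta)^2$, while the sample mean of arm $k$ is at least $\rho_k/(1+\delta)$. Comparing the two indexes gives
\[
M(t,T_{k,s})\leq M(s,T_{k,s})\leq(1+\delta)^3/\rho_k\leq1/\rho .
\]
Hence $T_{k,2t}\geq T_{k,s}\geq u(t,\rho)$.

\subsection{Proof of Lemma \ref{lem:states}}\label{app:states}

For $i\neq k^*$ put $d_i=d(\mu_i,\mu^*)$ and $Y_{i,t}=T_{i,t}/\ln t-1/d_i$. The negative part of $Y_{i,t}$ is bounded, so it tends to $0$ in $L^1$ by Fact~\ref{fact:lr}. Asymptotic optimality says that $\limsup\sum_{i\neq k^*}\Delta_i\E[Y_{i,t}]\leq0$. So the positive parts also tend to $0$ in $L^1$.

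Fix $\delta>0$ and let $t'=\lceil t^{1+\delta}\rceil$. Apply this convergence at $t$ and at $t'$. With probability tending to $1$ we have $T_{k,t'}>T_{k,t}$, whether or not $k=k^*$, so arm $k$ is played at some round in $[t,t')$. The counts are monotone in time. Hence, again with probability tending to $1$,
\[
(1+\delta)^{-2}\leq d_i\,T_{i,s}/\ln s\leq(1+\delta)^2\qquad\text{for all }s\in[t,t']\text{ and }i\neq k^*.
\]
All counts tend to infinity in probability. By the strong law, with probability tending to $1$ all sample means stay within $\delta$ of the true means from round $t$ on. For $\delta=1/j$, choose $t\geq j$ and a run in which these three events occur.

\subsection{Proof of Lemma \ref{lem:box}}\label{app:box}

(i) Call the sets $E_i$. By Fact~\ref{fact:omin}, for each $P\in U$ some $E_i$ contains $\{P\}\times(j,\infty)$ for some integer $j$. So $U$ is the countable union of the definable sets $\{P\in U:\{P\}\times(j,\infty)\subset E_i\}$. By Baire's theorem one of them is not nowhere dense. By Fact~\ref{fact:omin} it contains a box.

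(ii) Each $F(P,\cdot)$ is bounded and eventually monotone, so it converges. The limit is definable, hence continuous on a smaller box. On that box, apply (i) to the sign patterns of the partial derivatives of $F$ in the coordinates of $P$. We obtain a box on which, for all large $t$, $F(\cdot,t)$ is monotone in each coordinate, in a direction that does not depend on $t$. On each cell of a finite grid, $F(\cdot,t)$ then lies between its values at two opposite corners. Convergence at the corners and continuity of the limit give uniform convergence on compact sub-boxes.

\subsection{Proof of Lemma \ref{lem:limit}}\label{app:limit}

We follow the standard construction of grid-based transseries \cite{vdH}, using convergent series and keeping track of the coefficients. All functions are germs at $+\infty$.

A \emph{scale} is a multiplicative group $\gM$ of positive germs in which every element other than $1$ tends to $0$ or to $\infty$. Let $S(\gM)$ be the set of germs
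\[
\gm\,B(\gm_1,\dots,\gm_r)=\sum_{\gamma\in\mathbb N^r}b_\gamma\,\gm\,\gm_1^{\gamma_1}\cdots\gm_r^{\gamma_r},
\]
where $\gm,\gm_i\in\gM$, each $\gm_i\to0$, and $B$ is a power series with coefficients in $\F$ that converges near $0$. The \emph{monomials} of this representation are the $\gm\,\gm_1^{\gamma_1}\cdots\gm_r^{\gamma_r}$ with $b_\gamma\neq0$. A germ is \emph{small} if it has a representation with $\gm=1$ and $B(0)=0$. The set $S(\gM)$ is a ring. To add two elements, one factors out the larger prefactor, and this creates no new monomials.

\emph{Leading terms.} The exponents $\gamma$ that give one and the same element of $\gM$ form an antichain in $\mathbb N^r$, which is finite by Dickson's lemma. Move the sum of their coefficients to one of them that has the largest total degree. This preserves absolute convergence at $(\delta,\dots,\delta)$ for small $\delta\leq1$. It also preserves the germ: the multiplicative relations between the $\gm_i$ form a finitely generated group, so they all hold on a common half-line. After this regrouping, distinct exponents in the support of $B$ give distinct monomials.

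If the germ is nonzero, the support has finitely many minimal elements, again by Dickson's lemma. So $B(Z)$ is a finite sum of terms $Z^\gamma B_\gamma(Z)$, with $\gamma$ minimal, $B_\gamma$ convergent over $\F$ and $B_\gamma(0)\neq0$. Factoring out the largest of the corresponding monomials writes the germ as
\begin{equation}\label{eq:lead}
a\,\gn\,(1+\epsilon),\qquad a\in\F\setminus\{0\},\quad\epsilon\text{ small},
\end{equation}
where $\gn$ is one of the monomials of the original representation.

If $\epsilon$ is small, then $1/(1+\epsilon)$, $e^\epsilon$ and $\ln(1+\epsilon)$ lie in $S(\gM)$, by composition of power series. It follows from (\ref{eq:lead}) that $S(\gM)$ is a field, that finite limits of its elements lie in $\F$, and that its elements with limit $0$ are small.

Let $S^+(\gM)$ be the additive group of germs that have a representation whose monomials all tend to $\infty$. By (\ref{eq:lead}), its nonzero elements tend to $\pm\infty$, so $\exp S^+(\gM)$ is a scale. Sort the monomials of any $g\in S(\gM)$ by their limits, which are $\infty$, $1$ or $0$. Applying (\ref{eq:lead}) to the third group, we get
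\begin{equation}\label{eq:split}
g=g^++a+\epsilon,\qquad g^+\in S^+(\gM),\quad a\in\F,\quad\epsilon\text{ small}.
\end{equation}

\emph{Closure.} Let $\gM_0$ be the scale generated by $t,\ln t,\ln\ln t,\dots$, and let $\gM_{j+1}=\exp S^+(\gM_j)$. We have $\ln\gM_0\subset S^+(\gM_0)$, that is, $\gM_0\subset\gM_1$. By induction $\gM_j\subset\gM_{j+1}$, that is, $\ln\gM_j\subset S^+(\gM_j)$. The union of the fields $S(\gM_j)$ is therefore a field that contains $\F$ and $t$. It is closed under $\exp$ by (\ref{eq:split}), and under $\ln$ of positive germs by (\ref{eq:lead}). So it contains the formula of the lemma, whose limit thus lies in $\F$.

\subsection{Proof of Lemma \ref{lem:inv}}\label{app:inv}

Write $z=z(x,c)$. For exponential rewards, $v=-x/z$ satisfies $ve^v=-e^{-1-1/c}$. For Poisson rewards, $d(x,z)=x\,l(z/x)$, and $v=-z/x$ satisfies $ve^v=-e^{-1-1/(cx)}$. In both cases $c$ is a formula in the right-hand side $w$. A formula for $z$ in terms of $c$ would give a formula for $v$ in terms of $w$, contrary to Fact~\ref{fact:fin}(i).

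For Bernoulli rewards, choose $x=a/q$ in the given interval, with $q\geq5$ prime and $0<a<q$. Then
\[
z^a(1-z)^{q-a}=w,\qquad w=x^a(1-x)^{q-a}e^{-q/c},
\]
and $c$ is again a formula in $w$. The polynomial $z^a(1-z)^{q-a}-w$ is irreducible, so the monodromy group of the algebraic function $z(w)$ is transitive on its $q$ branches. The derivative of $z^a(1-z)^{q-a}$ is $z^{a-1}(1-z)^{q-a-1}(a-qz)$. Hence $z=x$ is a simple critical point, and it is the only critical point with a nonzero critical value. A loop around that value acts as a transposition. A transitive group of prime degree $q$ that contains a transposition is the full symmetric group, which is not solvable for $q\geq5$. Fact~\ref{fact:fin}(ii) completes the proof.

\end{document}
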